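# A TIME–SPACE TRADE-OFF FOR GREEDY FORWARD-BACKWARD ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Greedy methods for atomic norm constrained least squares add one atom per iteration, and backward steps keep the basis small by deleting atoms. Rao, Shah, Wright and Nowak showed that cautious deletions preserve the worst-case $1/T$ rate. We show that a small basis can nevertheless cost nearly exponential time, whatever rule chooses the deletions. We construct underdetermined $\ell_1$-constrained problems with $p$ variables, a 2-sparse solution and a prescribed starting atom. With exact reoptimization, they are solved in $p$ iterations if nothing is deleted, and they can also be solved with a basis of $o(p)$ atoms. Yet every method that reoptimizes exactly, never exceeds its initial loss and holds at most $0.99p$ atoms needs $2^{\Omega(p/\log^2p)}$ iterations to halve its error. A second family covers arbitrary coefficient updates: polylogarithmically many atoms suffice, but polynomial time requires $(1/2-o(1))p$ atoms. The bounds assume that each new atom is the greedy choice at the current iterate, and the instances are badly conditioned. The proofs turn runs of a greedy method into strategies in the pebble game.

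**Index Terms**— Atomic Norm, Greedy Approximation, Lower Bounds, Pebble Game

## 1. INTRODUCTION

Sparse vectors, low-rank matrices and other structured signals are short combinations of atoms, and they can often be recovered by least squares under an atomic norm constraint [1]. Greedy methods of Frank-Wolfe type solve such problems by repeatedly adding the atom best aligned with the negative gradient [2]. Many of the atoms collected on the way play no part in the solution.

Rao, Shah, Wright and Nowak [3] therefore add a *backward step*, which deletes an atom when this gives back at most a fixed fraction of the latest gain. They prove that the $1/T$ rate survives, and they observe much sparser iterates. They propose better reoptimization and multiple deletions as improvements, and both are developed in [4]. The methods of [5, 6] keep at most $n+1$ atoms in dimension $n$, again without harming the standard guarantees. All these results compare worst-case upper bounds. They leave open whether a good enough backward rule can keep the basis small while running about as fast, on the same problem, as a method that keeps everything.

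In this paper, we show that no rule can, even one designed for the instance with unlimited computation. We consider methods that start from a prescribed atom and add the greedy atom at their current iterate.

- Suppose the method reoptimizes exactly and never exceeds its initial loss. Then limiting the basis to $0.99p$ atoms, in a problem with $p$ variables, can raise the iteration count from at most $p$ to $2^{\Omega(p/\log^2p)}$. This is nearly the largest possible effect, since the algorithm of [3] with exact reoptimization needs at most $2^p$ iterations on these problems.
- Suppose the coefficients are updated in any way at all. Then limiting the basis to $0.49p$ atoms can force $2^{p^{1/2-o(1)}}$ iterations, while $(p+1)/2$ atoms allow fewer than $p$. This covers every implementation of the optional steps in [3], as well as away-step and pairwise variants.

The cause is not a lack of sparse approximations. The solutions are 2-sparse, and the algorithm of [3], with exact reoptimization and ties broken by index, finds them while holding $o(p)$ atoms. Time is lost because deleted atoms must be found again, and finding one requires others that have also been deleted.

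Earlier lower bounds for whole classes of Frank-Wolfe methods, such as [7, 8, 9], place no limit on the basis, so they do not measure the cost of deletion. Foster, Karloff and Thaler [10] give a 2-sparse target on which forward selection picks many wrong columns. The closest result we know is that of De Loera, Haddock and Rademacher [11], who prove that Wolfe's method can take exponential time. Their example concerns one deletion rule, and it inserts an improving point of least norm rather than the greedy atom. Marsden et al. [12] trade bits of memory against queries to a hidden convex function, with polynomial gaps. To our knowledge, ours is the first superpolynomial trade-off between basis size and iteration count that holds for all deletion rules.

Our main tool is the pebble game. Its time–space trade-offs, and the method of subdividing time intervals that we use, go back to Paul and Tarjan [13] and Lengauer and Tarjan [14]. Transferring such trade-offs to another model is a familiar strategy in proof complexity [15]. Our layers are joined by a variant of Wenger's graphs [16] and analyzed with Tanner's inequality [17]. The encoding of Boolean gates by linear inequalities is also classical [18].

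## 2. NOTATIONS AND PROBLEM SETUP

We take the atoms $\mathcal A=\{\pm e_i\}$ in $\mathbb R^p$, a matrix $\Phi\in\mathbb R^{n\times p}$, and the problem

$$\min_x\ f(x):=\tfrac12\|y-\Phi x\|_2^2\quad\text{subject to}\quad\|x\|_1\le\tau. \tag{1}$$

Its optimal value is $f^\star$. For a *basis* $\mathcal B\subset\mathcal A$, the set $\mathrm{co}(\mathcal B,\tau)$ consists of the nonnegative combinations of $\mathcal B$ with coefficient sum at most $\tau$. A *greedy atom* at $x$ is a minimizer of $\langle\nabla f(x),a\rangle$ over $\mathcal A$. Coordinates are numbered from $0$, and the starting point is always $x_0=\tau e_0$.

We build instances from nonnegative least squares problems

$$\min_{\xi\ge0}\ F(\xi):=\tfrac12\|b-\Psi\xi\|_2^2. \tag{2}$$

The *score* of variable $i$ at $\xi$ is $-\partial F/\partial\xi_i$. At a minimizer over a subset of the variables, every variable in the subset has score at most $0$, and every positive variable has score $0$.

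**Lemma 2.1.** *Suppose that $\Psi\xi\neq0$ for all nonzero $\xi\ge0$. Suppose also that $F$ has a unique zero $\xi^\star\geq0$, with exactly one nonzero entry. Then there is an instance of (1), with one more row and with variables $x=(\theta,\xi)$, such that:*

1. *The solution $x^\star$ is unique and 2-sparse. Every feasible $x$ has $f(x)-f^\star\ge F(\xi)$, with equality if $x\ge0$ and $\|x\|_1=\tau$.*
2. *At a feasible point, every greedy atom is either $e_0$ or an $e_i$ whose score is maximal and nonnegative. It is not $e_0$ if some score is positive.*
3. *Every feasible $x\ge0$ with $f(x)\le f(x_0)$ has $\theta>0$.*
4. *If $\mathcal B$ consists of $e_0$ and other positive atoms, the minimizers of $f$ on $\mathrm{co}(\mathcal B,\tau)$ are the points $(\tau-\|\xi\|_1,\xi)$, where $\xi$ solves (2) restricted to the variables in $\mathcal B$.*

*Proof.* The set $\{\xi\ge0:F(\xi)\le F(0)\}$ is bounded. Choose $\tau$ so that $\|\xi\|_1\le\tau/2$ on it. Choose $Y>2F(0)/\tau$ larger than all absolute scores on the ball $\|\xi\|_1\le\tau$, and set

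$$f(\theta,\xi)=F(\xi)+\tfrac12\Big(Y+\tau-\theta-\sum_i\xi_i\Big)^2 .$$

On the feasible set the bracket is at least $Y$, with equality exactly when $x\ge0$ and $\|x\|_1=\tau$. This gives $f^\star=Y^2/2$ and items 1 and 4.

Each entry of $-\nabla f$ is the bracket plus the corresponding score, where $\theta$ is given score $0$. All these entries are positive, which gives item 2.

In item 3 we have $F(\xi)\le F(0)$, so $\|\xi\|_1\le\tau/2$. If $\theta=0$, then $f(x)-f^\star\ge Y\tau/2>F(0)=f(x_0)-f^\star$, a contradiction. □

Section 3 defines the methods that our bounds cover. Section 4 states and proves the two trade-offs, and Section 5 evaluates them for particular parameters. Section 6 discusses their limits.

## 3. ALGORITHMS

**Definition.** A *run* is a sequence $(\mathcal A_t,x_t)$ with $\mathcal A_0=\{e_0\}$, $x_0=\tau e_0$ and

$$\mathcal A_{t+1}\subseteq\mathcal A_t\cup\{a_{t+1}\},\qquad x_{t+1}\in\mathrm{co}(\mathcal A_{t+1},\tau),$$

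where $a_{t+1}$ is a greedy atom at $x_t$. Its *size* is $\max_t|\mathcal A_t|$. Its *halving time* is the first $t$, possibly infinite, with $f(x_t)-f^\star<\frac12(f(x_0)-f^\star)$. The run is *corrective* if every $x_t$ minimizes $f$ on $\mathrm{co}(\mathcal A_t,\tau)$ and satisfies $f(x_t)\le f(x_0)$.

A run may delete any number of atoms and may retain atoms whose coefficients are zero. We assume nothing about how these choices are made, so a bound for all runs also covers randomized rules and rules that know the solution.

For upper bounds we use the algorithm of [3] with both optional reoptimizations carried out exactly.

**Algorithm 1** (parameter $0<\eta<1$). While $x_t$ is not optimal:

1. Add a greedy atom at $x_t$ to $\mathcal A_t$, obtaining $\mathcal B$.
2. Let $\tilde x=\sum_{a\in\mathcal B}c_aa$ minimize $f$ on $\mathrm{co}(\mathcal B,\tau)$. Choose it with at most $n+1$ nonzero coefficients, as Carathéodory's theorem permits.
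3. Let $a''\in\mathcal B$ minimize $f(\tilde x-c_aa)$, breaking ties by smallest index.
4. Let $\bar x$ minimize $f$ on $\mathrm{co}(\mathcal B\setminus\{a''\},\tau)$.
5. If $f(\bar x)-f(\tilde x)\le\eta\,(f(x_t)-f(\tilde x))$, continue from $(\mathcal B\setminus\{a''\},\bar x)$. Otherwise continue from $(\mathcal B,\tilde x)$.

**Lemma 3.1.** *On an instance from Lemma 2.1, a corrective run without deletions reaches $x^\star$ within $p$ iterations. Algorithm 1 produces a corrective run that reaches $x^\star$ within $2^p$ iterations. Its size is at most the largest number of nonzero coefficients in any $\tilde x$, and hence at most $n+1$.*

*Proof.* Only the $p$ positive atoms are ever chosen. If $x_t$ is not optimal, then $\tau a_{t+1}-x_t$ is a descent direction. Thus $a_{t+1}\notin\mathcal A_t$ and $f(\tilde x)<f(x_t)$, which gives the first claim. As $\eta<1$, Algorithm 1 decreases $f$ strictly and never repeats a basis.

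If some $c_a$ vanishes, the minimum in Step 3 is $f(\tilde x)$, and Step 5 accepts the deletion. So the basis grows only when all coefficients are positive. □

## 4. ANALYSIS

**Definition.** Fix $0<\delta<1/5$. Positive integers $L,m$ and a prime $q$ are *admissible* if

$$2m+2\le\delta L,\qquad q\ge\max\{m^2,\ 4mK/\delta^2\},\qquad\text{where }K:=1+\lceil\log_{1+\delta}L\rceil .$$

We write $P:=q^{m+1}$ and $M:=LP$.

**Theorem 4.1.** *For admissible $L,m,q$ there is an instance of (1) with a unique, 2-sparse solution, with $n=O(Lqm\log^2q)$ and $M\le p\le M+O(n)$, such that:*

- *(a) Every corrective run of size at most $(1-5\delta)M$ has halving time at least $2^{\delta L}$.*
- *(b) Algorithm 1 reaches $x^\star$ with size at most $n+1$.*
- *(c) A corrective run without deletions reaches $x^\star$ within $p$ iterations.*

**Theorem 4.2.** *For admissible $L,m,q$ there is an instance of (1) with a unique, 2-sparse solution and $n=p=2M+3$, such that:*

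- *(a) Every run of size at most $(1-5\delta)M$, corrective or not, has halving time at least $2^{\delta L}/M$.*
- *(b) For every $\eta\in(0,1)$, Algorithm 1 reaches $x^\star$ with size at most $qL^2$.*
- *(c) Some corrective run of size at most $M+2$ reaches $x^\star$ in fewer than $p$ iterations.*

Both instances encode the same graph, which we study first.

### 4.1. The Pebble Game

In a directed acyclic graph, let $\Gamma(v)$ be the set of predecessors of $v$. The game starts with no pebbles. A *move* places a pebble on a vertex all of whose predecessors carry pebbles. Pebbles may be removed at any time, at no cost.

Our graph $G$ has layers $1,\dots,L$. Each layer has $P$ vertices, labeled by the pairs $(\alpha,\beta)\in\mathbb F_q\times\mathbb F_q^m$. A root $r$ with label $(0,0)$ forms layer $L+1$. Put $\nu(\alpha)=(\alpha,\alpha^2,\dots,\alpha^m)$ and

$$N(\alpha,\beta)=\{(\gamma,\ \beta+\gamma\nu(\alpha)):\gamma\in\mathbb F_q\}.$$

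The predecessors of a vertex labeled $(\alpha,\beta)$ are the vertices with labels in $N(\alpha,\beta)$ in *every* lower layer.

**Lemma 4.3.** *Pebbling $r$ with at most $(1-5\delta)M$ pebbles takes at least $2^{\delta L}$ moves.*

*Proof.* **Expansion.** Let $\kappa=m/q$. We first show that every nonempty set $X$ of labels satisfies

$$\frac{P}{|N(X)|}\le1+\kappa\,\frac{P}{|X|}. \tag{3}$$

Let $A$ be the $P\times P$ incidence matrix of $N$. Its row and column sums are $q$. The Fourier transform on $\mathbb F_q^m$ splits $A$ into $q\times q$ blocks, one for each $k\in\mathbb F_q^m$, with entries $\exp(2\pi\mathrm i\,\gamma\langle k,\nu(\alpha)\rangle/q)$.

For $k=0$ the block is all ones. For $k\ne0$, the polynomial $\langle k,\nu(\alpha)\rangle$ takes each value at most $m$ times. Rows with different values are orthogonal, so the block has squared norm at most $mq$. Hence

$$\|A^T1_X\|_2^2\le q^2|X|^2/P+mq|X|.$$

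The vector $A^T1_X$ has sum $q|X|$ and support $N(X)$, so the Cauchy–Schwarz inequality gives (3).

Set $h=\lceil\kappa P/\delta\rceil\le2\kappa P/\delta$. By (3), any $h$ vertices of one layer have at least $(1-\delta)P$ predecessors in each lower layer. Admissibility gives $2Kh\le\delta P$.

**Recursion.** Call a layer *full* at a given moment if it carries at least $(1-2\delta)P$ pebbles. For $j\le L$, call a time interval a *$j$-round* if pebbles are placed on at least $\delta P$ distinct vertices of layer $j$ during it.

*Claim.* If at each moment of a $j$-round at most $\sigma$ of the layers below $j$ are full, the round contains at least $2^{(j-1)/(1+\delta)-\sigma}$ moves.

We use induction on $j$. The claim is trivial if $\sigma\ge j-1$. Otherwise, at each moment some layer below $j$ is not full. Divide the round into consecutive intervals $I_1,\dots,I_{2K}$, each with placements on at least $h$ distinct vertices of layer $j$. Let $j-g_k$ be the highest layer below $j$ that fails to be full at some moment of $I_k$. Then $1\le g_k<L$.

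Some $k\in\{1,\dots,K-1\}$ satisfies $g_k\le(1+\delta)g_{k+1}$, since otherwise $g_1>(1+\delta)^{K-1}\ge L$. Put $i=j-g_k$. At some moment of $I_k$, layer $i$ has fewer than $(1-2\delta)P$ pebbles. During $I_{k+1}$, at least $(1-\delta)P$ of its vertices carry a pebble at some moment. So $I_k\cup I_{k+1}$ is an $i$-round.

Throughout this $i$-round, the $\min(g_k,g_{k+1})-1$ layers directly below $j$ are full, and they all lie above $i$. Thus at most $\sigma+1-g_k/(1+\delta)$ layers below $i$ are full at any of its moments. By induction it contains at least $2^{(j-1)/(1+\delta)-\sigma-1}$ moves. The intervals $I_{K+1},\dots,I_{2K}$ contribute as many again, which proves the claim.

**Conclusion.** Since $\kappa\le1/2$, iterating (3) shows that $r$ has at least $P/(2+\kappa^kP)$ ancestors in layer $L+1-k$. Since $\kappa\le q^{-1/2}$, this is at least $P/3$ for $k=2m+2$. Every ancestor must be pebbled, so the whole game is a $j$-round with $j-1=L-2m-2\ge(1-\delta)L$.

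At any moment, at most $\frac{1-5\delta}{1-2\delta}L\le(1-3\delta)L$ layers are full. The exponent in the claim is therefore at least $(1-\delta)^2L-(1-3\delta)L\ge\delta L$. □

### 4.2. Proof of Theorem 4.1

We describe a circuit that searches $G$ for a missing vertex whose predecessors are present. We then make reoptimization evaluate this circuit.

**Circuits with missing terms.** A circuit has wires $1,\dots,J$. Each wire has a list of *terms*, and each term is a conjunction of literals on earlier wires. For a set $S$ of terms, define $z^S\in\{0,1\}^J$ in order: $z_i^S=1$ exactly when $S$ contains a term of wire $i$ that is true at $z^S$. A term is *pending* if it is true at $z^S$ but its wire has value $0$.

Our circuit treats the layers in the order $L,\dots,1$. Layer $j$ receives a label $R_j=(\alpha,\beta)$ in binary, where $R_L$ is the label of the root. Its wires are as follows.

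- *Logic wires* compute $\beta+\gamma\nu(\alpha)$ for every $\gamma\in\mathbb F_q=\{0,\dots,q-1\}$.
- For each $\gamma$ there is a *slot wire*, with one term for each vertex $(\gamma,\beta')$ of layer $j$. This term says that the computed bits of $\beta+\gamma\nu(\alpha)$ spell $\beta'$. We identify the term with the vertex.
- Further logic wires compute $R_{j-1}$. It equals $R_j$ if all slot wires of layer $j$ are $1$. Otherwise it equals $(\gamma,\beta+\gamma\nu(\alpha))$ for the least $\gamma$ whose slot wire is $0$.

Each logic wire is a gate with at most two inputs, written as a disjunction of at most four terms. Schoolbook arithmetic modulo $q$ gives $J=O(Lqm\log^2q)$. There are $M$ vertex terms and at most $4J$ logic terms.

Give the terms distinct positive integer priorities $\pi_a$. Logic terms have the highest priorities. Among vertex terms, a lower layer has higher priority, and within a layer so does a smaller $\gamma$. We claim:

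(∗) *If the pending term of highest priority is a vertex $v$, then $\Gamma(v)\subseteq S$. If no term is pending, then $\Gamma(r)\subseteq S$.*

In both cases no logic term is pending, so every gate computes correctly. Each slot wire then has exactly one true term, and it equals $1$ exactly when that term is in $S$.

In the first case, let $v$ lie in layer $j$. All slot wires in lower layers are $1$, as are those of layer $j$ with smaller $\gamma$. Hence $R_{j-1},\dots,R_1$ all equal the label of $v$. The true vertex terms below layer $j$ are therefore exactly $\Gamma(v)$, and they lie in $S$. In the second case, every $R_j$ is the label of the root, and the same reasoning applies. This proves (∗).

**The least squares problem.** Add a coordinate $z_0$, and put $z_0^S=1$. For a term $a$, let

$$\ell_a(z)=z_0-\sum_{k\text{ unnegated in }a}(z_0-z_k)-\sum_{k\text{ negated in }a}z_k .$$

At a Boolean point with $z_0=1$, this equals $1$ if $a$ is true and is at most $0$ otherwise.

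Let $\rho>0$. To $\zeta\in\mathbb R^{J+1}$ associate the vector $z$ with $z_k=\rho^{-k}\zeta_k$. For a term $a$ of wire $i$, define a column $\psi_a$ by

$$\langle\psi_a,\zeta\rangle=\pi_a\,(\ell_a(z)-z_i)\qquad\text{for all }\zeta. \tag{4}$$

Let $b=(1,0,\dots,0)$, and include one more column $\psi_r=b/2$. These columns form $\Psi$.

Suppose $\xi\ge0$ gives positive weight to some term, and let $i$ be the last wire with such a term. Then $(\Psi\xi)_i<0$. Hence $\Psi\xi$ is a multiple of $b$ only if $\xi$ is supported on $r$. So Lemma 2.1 applies and gives an instance with $n=J+2$. Parts (b) and (c) follow from Lemma 3.1.

**Reoptimization evaluates the circuit.** Let $\xi$ solve (2) restricted to a set $S$ of terms. The residual $\zeta=b-\Psi\xi$ is the projection of $b$ onto the polar cone of these columns. Thus the associated $z$ solves

$$\min\ (z_0-1)^2+\sum_{k=1}^J\rho^{2k}z_k^2\quad\text{subject to}\quad z_i\ge\ell_a(z)\ \text{ for each wire $i$ and each of its terms }a\in S. \tag{5}$$

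We show that $z\to z^S$ as $\rho\to0$. The point $z^S$ is feasible, so $z_0\to1$. Suppose that $z_k\to z_k^S$ for all $k<i$. Let $\hat z$ agree with $z$ before coordinate $i$, and continue it by

$$\hat z_k=\max\big(\{0\}\cup\{\ell_a(\hat z):a\in S\text{ is a term of wire }k\}\big),\qquad k\ge i .$$

Then $\hat z$ is feasible, and $\hat z\to z^S$ by continuity. Comparing objectives in (5) gives $z_i^2\le\hat z_i^2+O(\rho^2)$. Either $\hat z_i=0$, or feasibility gives $z_i\ge\hat z_i>0$. In both cases

$$(z_i-\hat z_i)^2\le z_i^2-\hat z_i^2\le O(\rho^2).$$

So $z_i\to z_i^S$, which completes the induction.

By (4), the score of a term tends to $\pi_a$ if it is pending, and to a nonpositive number otherwise. The score of $r$ tends to $1/2$. There are finitely many sets $S$. We can therefore fix $\rho$ so that, for all $S$, every score differs from its limit by less than $1/4$, and $z_0^2\ge1/2$.

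The greedy atom is then the pending term of highest priority, or $r$ if no term is pending. Moreover $F(\xi)\ge z_0^2/2\ge F(0)/2$.

**The lower bound.** Consider a corrective run of size $s\le(1-5\delta)M$. By Lemma 2.1, its bases consist of positive atoms and contain $e_0$. Until $r$ is selected, its iterates are those just described, so the error is not halved.

Keep pebbles on the vertices in $\mathcal A_t$; there are at most $s-1$ of them. By (∗), each forward step that selects a vertex, including $r$, is a legal move. So $r$ is pebbled with at most $s$ pebbles and at most one move per iteration. Lemma 4.3 gives (a). □

### 4.3. Proof of Theorem 4.2

A run with arbitrary coefficients might steer the gradient toward a desired atom. We need an instance that enforces the pebbling rule at every nonnegative point.

**The least squares problem.** Number the vertices $1,\dots,r$ by increasing layer, so that $r=M+1$. Regard each vertex as a good that can be bought, or made from its predecessors. Let $\lambda_v\ge0$ and $\mu_v\ge0$ be the amounts bought and made. The demand and the shortage are

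$$d_v=\mathbf 1_{v=r}+16^v\sum_{w:\,v\in\Gamma(w)}\mu_w,\qquad z_v=d_v-\lambda_v-\mu_v .$$

Set $C=r16^r$, $Z=C^{r-1}$ and $H=2CZ$, and let

$$F=\tfrac12\sum_vH^{2v}\,(z_v^2+\mu_v^2).$$

The variables of (2) are $\xi_{\mathrm{buy}(v)}=H^{2v}\lambda_v$ and $\xi_{\mathrm{make}(v)}=\frac12H^{2v}\mu_v$. The make variables receive the smaller indices.

The matrix $\Psi$ is square and invertible, and the zero of $F$ is supported on $\mathrm{buy}(r)$. Lemma 2.1 gives an instance with $n=p=2M+3$ and with $\Phi$ invertible. The scores are

$$\mathrm{buy}(v):\ z_v,\qquad\mathrm{make}(v):\ 2(z_v-\mu_v-\varphi_v),\qquad\varphi_v:=\sum_{u\in\Gamma(v)}16^uH^{2(u-v)}z_u. \tag{6}$$

If $g\ge0$ and all $z_u\le g$, then

$$\varphi_v\le Cg/H^2\le g/(4Z). \tag{7}$$

**Proof of (a).** At a point $\xi\ge0$, call a set $W$ of vertices *closed* if every $w\in W$ has $\mu_w>0$, and every predecessor $u$ of a vertex in $W$ either has $\lambda_u>0$ or lies in $W$.

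Suppose that $\lambda_r=0$ and that $\mathrm{buy}(v)$ is a greedy atom. We claim that some closed set contains $v$ or $r$. By Lemma 2.1, $g:=z_v$ is the largest score, and $g\ge0$.

If $g>0$, take $W=\{w:\mu_w\ge g/4\}$. The score of $\mathrm{make}(v)$ is at most $g$, so (6) and (7) give $\mu_v\ge g/2-\varphi_v\ge g/4$. Thus $v\in W$. If $w\in W$, $u\in\Gamma(w)$ and $\lambda_u=0$, then

$$\mu_u=d_u-z_u\ge16\mu_w-g\ge3g .$$

So $W$ is closed.

If $g=0$, take $W=\{w:\mu_w>0\}$. All $z_u\le0$, so $\lambda_u=0$ implies $\mu_u\ge d_u$. Hence $W$ is closed and contains $r$. This proves the claim.

Now follow a run of size $s\le(1-5\delta)M$, keeping pebbles on the vertices $v$ with $\mathrm{buy}(v)\in\mathcal A_t$. When $\mathrm{buy}(v)$ is selected, pebble the closed set $W$ in increasing order. Stop if $r$ has been pebbled, and otherwise remove the pebbles not called for by $\mathcal A_{t+1}$.

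Each vertex of $W$ has its make atom in $\mathcal A_t$. We therefore use at most $s$ pebbles, and at most $s\le M$ moves per iteration. By Lemma 4.3, $\mathrm{buy}(r)$ is not selected before iteration $2^{\delta L}/M$. Until then,

$$F\ge\tfrac12H^{2r}\big((1-\mu_r)^2+\mu_r^2\big)\ge F(0)/2 .$$

This proves (a).

**Minimizers over a basis.** Consider the minimizer of (2) over any basis. We have $z_v\ge0$ for all $v$, by induction on $v$. Indeed, $z_v<0$ requires $\lambda_v>0$ or $\mu_v>0$. The first forces $z_v=0$, and the second forces $z_v=\mu_v+\varphi_v\ge\mu_v>0$.

The same relation gives $\mu_v\le z_v$, and so $\mu_v\le d_v/2$. Downward induction now gives $z_v\le d_v\le C^{r-v}\le Z$. By (7), $0\le\varphi_v\le1/4$. The optimality conditions then give three facts.

- If $\mathrm{buy}(v)$ is present, then $z_v=\mu_v=0$ and $\lambda_v=d_v$.
- If only $\mathrm{make}(v)$ is present and $d_v\ge1$, then $\mu_v=(d_v-\varphi_v)/2\ge d_v/4$ and $d_v/2\le z_v\le d_v$.
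- If neither is present, then $z_v=d_v$.

Call a basis *ordered* if it has the following properties.

1. It contains $e_0$, and its make atoms are those of a path $r=v_0,v_1,\dots,v_k$ with $v_{i+1}\in\Gamma(v_i)$.
2. It contains no $\mathrm{buy}(v_i)$.
3. It contains $\mathrm{buy}(u)$ whenever $i<k$, $u\in\Gamma(v_i)$ and $u>v_{i+1}$. We call these buy atoms *protected*.

Starting from $d_r=1$, the second fact gives $d_{v_{i+1}}\ge16\mu_{v_i}\ge4d_{v_i}$ along the path. Hence $\mu_{v_i}\ge1/4$, $\mu_{v_{i+1}}\ge4\mu_{v_i}$, and $z_{v_i}$ increases strictly with $i$.

**The forward step from an ordered basis.** Call $u$ *open* if $d_u>0$ and neither of its atoms is present. Only the atoms $\mathrm{buy}(v_i)$ and the atoms of open vertices can have positive scores.

For an open $u$, let $i$ be the largest index with $u\in\Gamma(v_i)$. Then

$$4\le16^u\mu_{v_i}\le d_u\le\tfrac43\,16^u\mu_{v_i}.$$

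Both scores of $u$ are at most $2d_u$. The score of $\mathrm{make}(u)$ is at least $2d_u-1/2$, which exceeds the score $d_u$ of $\mathrm{buy}(u)$.

If $i<k$, then $u<v_{i+1}$ by property 3. So $2d_u\le d_{v_{i+1}}/6<z_{v_k}$, and neither atom of $u$ is selected. Two cases remain.

- If $\Gamma(v_k)$ has no open vertex, the greedy atom is $\mathrm{buy}(v_k)$.
- Otherwise, let $u$ be its largest open vertex. Then $d_u\ge4d_{v_k}>z_{v_k}$, and every other open $u'\in\Gamma(v_k)$ has $2d_{u'}\le d_u/6$. The greedy atom is $\mathrm{make}(u)$, and the enlarged basis is ordered.

From $\{e_0\}$, the greedy atom is $\mathrm{make}(r)$, which also gives an ordered basis.

**Proof of (c).** Reoptimize exactly, delete $\mathrm{make}(v)$ when $\mathrm{buy}(v)$ enters, and delete nothing else. The bases stay ordered until $\mathrm{buy}(r)$ enters, at which point the iterate is $x^\star$. Each atom enters at most once. Besides $e_0$, each basis has at most one atom per vertex. This proves (c).

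**Proof of (b).** We show that the backward step of Algorithm 1 keeps the basis ordered. It never deletes $e_0$, by item 3 of Lemma 2.1. It never deletes the atom just added, because that would give back the whole gain. In particular, $\mathcal A_1$ is ordered.

Suppose $\mathrm{buy}(v_k)$ has entered. If $k=0$, we have reached $x^\star$. Otherwise $\mu_{v_k}=0$ at $\tilde x$, so $\tilde x$ is the minimizer for the ordered basis with path $v_0,\dots,v_{k-1}$. Thus $\mathrm{make}(v_k)$ is the only make atom in the basis with coefficient zero. The minimizer is unique, so removing a positive coefficient increases $f$. By the tie rule, $\mathrm{make}(v_k)$ is deleted, and the basis is ordered.

Suppose instead that $\mathrm{make}(u)$ has entered. Write $\xi_t$ and $\tilde\xi$ for the minimizers before and after it enters. By convexity and the optimality conditions at $\xi_t$, the gain is at most the old score of the new variable times its new value. Hence

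$$F(\xi_t)-F(\tilde\xi)\le2Z\cdot\tfrac12H^{2u}\cdot\tfrac Z2=\tfrac12H^{2u}Z^2 .$$

If a deletion is accepted, the resulting point $\bar\xi$ has $F(\bar\xi)\le F(\xi_t)$. Optimality of $\tilde\xi$ gives

$$\tfrac12\|\Psi(\bar\xi-\tilde\xi)\|_2^2\le F(\bar\xi)-F(\tilde\xi)\le\tfrac12H^{2u}Z^2 .$$

So for every $v>u$, the quantities $z_v$ and $\mu_v$ differ between $\tilde\xi$ and $\bar\xi$ by at most $Z/H=1/(2C)$. Then $d_v$ differs by at most $1/2$, and $\lambda_v$ by less than $1$.

The earlier make atoms and all protected atoms belong to vertices $v>u$. At $\tilde\xi$ they have $\mu_v\ge1/4$ and $\lambda_v\ge4$, respectively. Their coefficients therefore remain positive, so none of them was deleted. The basis is again ordered.

Finally, each $\tilde x$ other than $x^\star$ is the minimizer for an ordered basis. Its support consists of $e_0$, the make atoms of a path, and buy atoms of predecessors of that path. A vertex in layer $j$ has $(j-1)q$ predecessors. The support therefore has at most $L+2+qL(L+1)/2\le qL^2$ atoms, and Lemma 3.1 gives (b). □

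## 5. EXAMPLES AND RESULTS

Fix $0<\varepsilon<1/2$, set $\delta=\varepsilon/6$, and let $L\to\infty$. Constants may depend on $\varepsilon$. Bertrand's postulate supplies the primes. Table 1 lists four resulting families.

| Theorem | Runs covered | Size allowed | Halving time at least | Size of Algorithm 1 |
|---|---|---|---|---|
| 4.1 | corrective | $(1-\varepsilon)p$ | $2^{\Omega(p/\log^2p)}$ | $o(p)$ |
| 4.1 | corrective | $(1-\varepsilon)p$ | $p^{\omega(1)}$ | $O(\log^6p)$ |
| 4.2 | all | $(\frac12-\varepsilon)p$ | $2^{p^{1/2-o(1)}}$ | $o(p)$ |
| 4.2 | all | $(\frac12-\varepsilon)p$ | $p^{\omega(1)}$ | $O(\log^6p)$ |

**Table 1.** Each row describes an infinite family of instances with 2-sparse solutions. On all of them, a corrective run without deletions needs at most $p$ iterations.

### 5.1. Nearly Exponential Slowdown

For the first row, take $m=1$ and an admissible $q=\Theta(\log L)$. Then $M=\Theta(L\log^2L)$ and $n=O(L\log L\,(\log\log L)^2)=o(M)$. Hence $p=(1+o(1))M$ and $L=\Theta(p/\log^2p)$. For large $L$ we have $(1-\varepsilon)p\le(1-5\delta)M$, so Theorem 4.1 applies. By Lemma 3.1, the exponent in this row is optimal up to a factor $O(\log^2p)$.

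For the third row, take $q=\Theta(\log^2L)$ and the least $m$ with $q^m\ge L\log L$. Then $m=O(\log L/\log\log L)$, so the parameters are admissible for large $L$. We have $p=L^{2+o(1)}$ and $qL^2\le M/\log L$. For large $L$ we also have $(\frac12-\varepsilon)p\le(1-5\delta)M$, so Theorem 4.2 applies. By its part (c), the constant $1/2$ is the exact threshold for these instances.

### 5.2. Polylogarithmic Bases

For the second and fourth rows, take $m=\lfloor\sqrt L\rfloor$ and $L\le q\le2L$. These are admissible for large $L$, and $\log p=\Theta(\sqrt L\log L)$. Thus $2^{\delta L}/M=p^{\omega(1)}$. Both $n$ in Theorem 4.1 and $qL^2$ in Theorem 4.2 are $O(L^3)=O(\log^6p)$.

The second row has only polylogarithmically many measurements, so every fitted vector $\Phi x$ has a feasible representation with polylogarithmically many atoms. Even so, a corrective run that halves the error in polynomial time must at some point hold $(1-o(1))p$ atoms.

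## 6. CONCLUSIONS AND FURTHER RESEARCH

We have shown that the guarantee of [3] cannot be strengthened to say that backward steps keep the basis small at a polynomial cost on each instance. Better reoptimization, multiple deletions and a large reserve of unused atoms all fail to achieve this. On the instance of Theorem 4.2, Algorithm 1 evaluates a graph by plain recursion, whereas keeping the buy atoms amounts to dynamic programming.

Our instances have columns of widely different lengths, and the ratio $\|\Phi\|^2\tau^2/(f(x_0)-f^\star)$ is very large. A large ratio is unavoidable, since the theorem of [3] bounds the halving time of Algorithm 1 by a polynomial in it for fixed $\eta$. Our bounds do not apply to methods that choose their own starting atom, or that select atoms using vectors other than the current gradient.

We do not know whether a single family can combine the few measurements of Theorem 4.1 with the arbitrary coefficient updates of Theorem 4.2. We also leave open whether the factor $\log^2p$ can be removed from the exponent.
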